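# A Short Convergence Proof for Adaptive Single Tournament

Claude

*Autonomous unpublished manuscript*

## Abstract

*Adaptive Single Tournament* (AST) is a bandit algorithm that chooses among $K$ branching heuristics along Luby's restart sequence. Koriche, Lecoutre, Paparrizou and Wattez bounded the layer of the sequence from which AST plays the best heuristic at every root node. We give a one-paragraph proof of a convergence bound by following a single path from a leaf to the root. Our bound is stronger than theirs for every $K\ge 3$, wherever their formula is defined. We assume that the best arm does not lose an exact tie at the midpoint of the two best limits. Neither restriction can be dropped: the published statement fails under such ties, and it fails for $K=2$ even without them. For $K=2$, under the same assumption on ties, we determine the exact worst-case threshold.

## 1 Introduction

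The running time of a constraint solver depends heavily on the order in which it branches on variables, and the best ordering heuristic varies from one instance to another. A solver that restarts can try a different heuristic on each run. Choosing among heuristics then becomes a multi-armed bandit problem [Wattez *et al.*, 2020].

Koriche *et al.* [2022] treat this problem as one of *non-stochastic best arm identification*, in which the rewards of each arm converge at an unknown rate. Their algorithm AST views the restart sequence of Luby *et al.* [1993] as a binary tree and plays a knockout tournament on it, with $m$ plays per node. Let $R$ be the time after which all rewards stay within half the smallest gap of their limits. Their main result (Proposition 3 in their paper) states that AST plays the best of $K$ arms at the root of layer $l$ as soon as

$$
l\;\ge\;1+\frac{\lceil\log_2K\rceil^2}{2}\left(2+\log_2\left\lfloor\frac{1+R}{m}\right\rfloor\right). \tag{1}
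$$

AST was designed as a variant of *Successive Halving* [Karnin *et al.*, 2013] with a doubling trick. The non-stochastic analyses of Successive Halving account for the budget and the surviving arms in each elimination round [Jamieson and Talwalkar, 2016; Li *et al.*, 2017]. This raises a question:

*Does the convergence of AST require any accounting of elimination rounds?*

It does not. The leaves of the tree cycle through all the arms, whatever happens above them. The leaves alone therefore bring every arm close to its limit, and the next leaf that receives the best arm sends it to the root. This gives the sufficient condition

$$
2^l\;\ge\;K\left(\lceil R/m\rceil+1\right), \tag{2}
$$

provided that the best arm loses no tie at the midpoint of the two best limits. Some such proviso is also necessary for (1). When $K\ge3$ and (1) is defined, (1) implies (2). For example, with $K=m=8$ and $R=127$, condition (1) requires layer 28, while (2) requires layer 8. When $K=2$, condition (1) is not sufficient in general.

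The algorithm and its tree are due to Koriche *et al.* The comparison of rewards through envelopes, inequality (4) below, comes from Jamieson and Talwalkar [2016], and the closest precedent for our argument is their analysis of *uniform* allocation (their Theorem 2). Following the best player up a knockout bracket is a standard idea; for its use in dueling bandits, see [Mohajer *et al.*, 2017; Wang and Ding, 2026]. Our contribution is to observe that these two ideas suffice for AST. The original proof of (1) is deferred to a companion report (HAL hal-03678354), which we could not consult, so we make no line-by-line comparison with it. We know of no other proof. Ours invokes no earlier result.

Section 2 fixes the bandit model. Section 3 describes AST and contains the whole proof. Section 4, on which the proof does not depend, shows that the restrictions are necessary and examines tightness. Section 5 concludes.

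## 2 Best Arm Identification

There are $K\ge2$ arms. Arm $i$ has a fixed reward function $r_i:\mathbb N\to[0,1]$ with limit $\nu_i$. For the analysis, the arms are numbered so that $\nu_1>\nu_2\ge\dots\ge\nu_K$. As in [Koriche *et al.*, 2022], put

$$
\Delta_{\min}=\nu_1-\nu_2,\qquad \rho_{\max}(s)=\max_i\,\sup_{s'\ge s}|\nu_i-r_i(s')|,
$$

$$
R=\rho_{\max}^{-1}(\Delta_{\min}/2)=\min\{s\in\mathbb N:\rho_{\max}(s)\le\Delta_{\min}/2\}.
$$

It will not matter whether $\mathbb N$ contains $0$.

We call $s$ the *index* of the reward $r_i(s)$. Under the *trial clock* of Koriche *et al.*, the index counts the plays of all arms. Under the *arm clock* of Jamieson and Talwalkar, it counts only the plays of arm $i$. Our proof covers both, since it uses only their common property:

$$
\text{the } n\text{th play of an arm returns a reward of index at least } n. \tag{3}
$$

Let $\theta=(\nu_1+\nu_2)/2$. By the definition of $R$, for all $s,s'\ge R$ and all $i\ne1$,

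$$
r_1(s)\;\ge\;\nu_1-\tfrac12\Delta_{\min}\;=\;\theta\;\ge\;\nu_i+\tfrac12\Delta_{\min}\;\ge\;r_i(s'). \tag{4}
$$

A comparison of two such rewards thus favors arm 1, unless both are exactly $\theta$. We call this exception a *midpoint tie*, and we assume:

> **(T)** Arm 1 does not lose a midpoint tie.

If $\rho_{\max}(R)<\Delta_{\min}/2$, there are no midpoint ties. In particular, one may define $R$ with a strict inequality instead. Then (T) is automatic, and the proofs below apply unchanged with arbitrary tie-breaking.

## 3 Best Heuristic Identification

### 3.1 Luby's Tree

Let $t_l=2^{l+1}-1$. Luby's sequence $\sigma=(1,1,2,1,1,2,4,\dots)$ starts with $\sigma(1)=1$, and its first $t_{l+1}$ terms consist of two copies of its first $t_l$ terms, followed by $2^{l+1}$.

A run $t$ is a *leaf* if $\sigma(t)=1$. Otherwise, its *children* are the earlier runs $t-\sigma(t)$ and $t-1$. The children of $t_{l+1}$ are therefore $t_l$ and $2t_l$, the last runs of the two copies. By induction, the runs $1,\dots,t_l$ form a complete binary tree with root $t_l$, whose leaves are the first $2^l$ leaves of the sequence.

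### 3.2 Convergence of the Tournament

Each arm stands for a heuristic. AST keeps one *stored reward* $\hat r_i$ per arm, and overwrites it at every run in which that arm is played.

> **Algorithm 1: AST** [Koriche *et al.*, 2022], with an integer parameter $m\ge1$.
>
> Initially, $S$ contains all arms. For each run $t=1,2,\dots$:
>
> 1. If $t$ is a leaf, remove any arm $i$ from $S$. If $S$ becomes empty, refill it with all arms.
> 2. Otherwise, hold a *match*: among the arms played at the two children of $t$, let $i$ be one with the largest stored reward.
> 3. In either case, play $i$ a total of $m$ times, and store the last reward in $\hat r_i$.

By Step 1, the leaves fall into consecutive groups of $K$, each containing every arm once. We call these groups *sweeps*.

**Proposition 1.** *Assume (T). For all $K\ge2$ and $m\ge1$, AST plays arm 1 at $t_l$ whenever $2^l\ge K(\lceil R/m\rceil+1)$.*

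*Proof.* Let $c=\lceil R/m\rceil$. After $c$ sweeps, every arm has been played at least $mc\ge R$ times. From then on, all stored rewards have index at least $R$ by (3), so arm 1 wins every match it enters, by (4) and (T). Arm 1 is played at some leaf of sweep $c+1$. It is therefore played at the parent of that leaf, and in turn at every ancestor. This leaf is among the first $K(c+1)\le2^l$ leaves, so $t_l$ is one of its ancestors. ∎

The published bound now follows by arithmetic. Its logarithm is defined exactly when $m\le R+1$.

**Proposition 2 (the bound of Koriche *et al.*).** *Assume (T), $K\ge3$ and $m\le R+1$. Then AST plays arm 1 at $t_l$ for every $l$ satisfying (1).*

*Proof.* Let $k=\lceil\log_2K\rceil$, $q=\lfloor(1+R)/m\rfloor\ge1$ and $x=2+\log_2q$. Then $\lceil R/m\rceil+1\le q+2\le4q=2^x$. Since $k\ge2$ and $x\ge2$,

$$
\log_2\bigl(K(\lceil R/m\rceil+1)\bigr)\;\le\;k+x\;\le\;kx\;\le\;\frac{k^2}{2}\,x\;\le\;l-1 .
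$$

Proposition 1 applies. ∎

## 4 Limits of the Guarantee

### 4.1 Ties and Large $m$

The statement of Koriche *et al.* does not mention ties, but it cannot hold without a condition on them. Fix $K$, take $m=1$, and choose any $l$. Let all rewards of index at most $t_l$ equal $1/2$. Let all later rewards equal $1$ for the best arm and $0$ for the others.

Then $\Delta_{\min}=1$ and $\rho_{\max}\le1/2$ everywhere, so $R\le1$. Hence (1) holds if $l$ was chosen large enough. Yet the observations up to run $t_l$ are the same whichever arm is best, so no rule based on them can be sure to play that arm at $t_l$.

If $m>R+1$, the right side of (1) contains $\log_2 0$. Reading this as $-\infty$ would assert that the arbitrary arm chosen at the first run is optimal. Proposition 1 still applies in this range, and shows that $2^l\ge2K$ suffices under (T).

### 4.2 Tightness

For a given $R\ge1$, define the *late instance* by

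$$
r_1(s)=\begin{cases}0&\text{if } s<R,\\ 1&\text{if } s\ge R,\end{cases}
\qquad\qquad r_i(s)=\tfrac12\quad(i\ne1).
$$

Here $\Delta_{\min}=1/2$, and $\rho_{\max}$ drops from $1$ to $0$ at index $R$. Thus $\rho_{\max}^{-1}(\Delta_{\min}/2)=R$, and there are no midpoint ties.

**Proposition 3.** *Consider the late instance under the arm clock, with arm 1 last in every sweep. AST does not play arm 1 at any $t_l$ with $2^l<K\lceil R/m\rceil$.*

*Proof.* Let $c=\lceil R/m\rceil$, and consider the runs before leaf number $Kc$, which include $t_l$. Suppose that arm 1 wins a match during these runs, and take its first win. Until then it has been played only at leaves, at most $m(c-1)<R$ times in all, so $\hat r_1=0$. It never occupies two consecutive leaves, so its opponent is another arm, with stored reward $1/2$. This contradicts the win. The claim follows for $l\ge1$. For $l=0$, the first leaf does not receive arm 1. ∎

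Since $K(c+1)\le2Kc$, Proposition 1 is tight to within one layer under the arm clock.

### 4.3 Two Arms

**Proposition 4.** *Let $K=2$ and $l\ge1$. Put $n_l=2^{l+1}-l-2$ under the trial clock, and $n_l=2^{l-1}$ under the arm clock. AST plays arm 1 at $t_l$, for all instances with a given $R$ and all executions satisfying (T), if and only if $mn_l\ge R$.*

*Proof.* Each sweep is now a pair of sibling leaves. The last pair below $t_l$ is sweep number $2^{l-1}$, and it starts at run $t_l-l-1=2^{l+1}-l-2$. After this pair, both stored rewards therefore have index at least $mn_l$. If $mn_l\ge R$, then (4) and (T) carry arm 1 from this pair to $t_l$.

If $mn_l<R$, take the late instance with arm 1 first in every sweep. As long as arm 1 has won no match, each of its leaves below $t_l$ stores a reward of index at most $mn_l$. That reward is $0$, so arm 1 loses to its sibling. By induction, it wins no match up to and including $t_l$. ∎

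For $K=2$, $m=1$ and $R=255$, condition (1) admits $l=6$. But $n_6$ is $120$ under the trial clock and $32$ under the arm clock. So (1) is not sufficient under either clock, and the hypothesis $K\ge3$ cannot be removed from Proposition 2.

## 5 Conclusion

The convergence of AST follows from counting sweeps and following one path of Luby's tree. Under the tie assumption (T), this proves and sharpens the published bound for all $K\ge3$. For $K=2$, the same idea determines exactly when the guarantee holds.

The argument credits an arm only for its plays at the leaves, and Proposition 3 shows that this loses at most one layer in the worst case under the arm clock. It would be interesting to find natural conditions on a solver's rewards under which the additional plays given to match winners provably speed up identification.
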